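# Designing the noise for a census: Optimal matrix mechanisms in nearly linear time

Claude

*Autonomous unpublished manuscript*

**A differentially private census takes noisy measurements and then reconciles them. The reconciliation can now be done optimally among linear unbiased estimators at national scale. Choosing the best measurements is a semidefinite program that has been considered out of reach. We show that this program reduces to polylogarithmically many regressions. For every workload of linear queries, every set of accuracy targets and every fixed $\varepsilon>0$, we design and sample Gaussian noise within a factor $1+\varepsilon$ of the best possible, in time nearly linear in the size of the workload matrix. When each person is counted by a bounded number of queries, the time is nearly linear in the number of nonzero entries, however the geographies overlap. In particular, the factorization norm $\gamma_2$ of any matrix can be approximated in nearly linear time.**

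The 2020 U.S. Census added independent noise to tables measured along a tree of geographies, known as the spine (1). Ghazi, Kamath, Kumar, Manurangsi and Sealfon (2), building on Cumings-Menon and Zhuravlev (3), compute the best linear unbiased estimator from such measurements in time linear in the size of the tree. Their estimator takes the spine and the privacy budget allocation as given. Both choices matter, especially for places and districts that do not lie on the spine (4).

Every spine, with every budget allocation, is an instance of the *matrix mechanism* (5), which measures one linear transformation of the data and answers queries through a second. The best matrix mechanism is nearly optimal among all unbiased private mechanisms (6), and among all private mechanisms when the dataset is large (7, 8). The authors of (2) observe that they optimize only the second transformation, and they describe optimizing both as infeasible at Census scale. General methods for doing so factor a dense matrix in every iteration (9–11). Scalable methods restrict either the workload or the measurements (12–15).

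We show that both transformations can be optimized in nearly linear time. We know of no earlier algorithm that comes within even a constant factor of the optimum, on a general square workload, in less than matrix multiplication time.

### The design problem

The data form a histogram $x\in\mathbb R^n$, and neighboring datasets differ by adding or removing one person. The workload is a matrix $W\in\mathbb R^{m\times n}$. Given a factorization $W=LR$, a matrix mechanism releases $L(Rx+\sigma\xi)$, where $\xi$ is standard Gaussian. It satisfies $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) when $\sigma^2=\max_j\|Re_j\|^2/(2\rho)$ (16).

To express accuracy goals, partition the queries into groups $G_a$, and scale the rows of $W$ so that all groups have the same target for their total variance. Define

$$
\gamma=\inf_{W=LR}\ \Big(\max_a\sum_{i\in G_a}\|L^\top e_i\|^2\Big)^{1/2}\,\max_j\|Re_j\| .
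$$

The best $\rho$-zCDP matrix mechanism gives its worst group a total variance of $\gamma^2/(2\rho)$. A single group gives the classical objective of total squared error. Singleton groups give a separate target for every query, and then $\gamma$ is the factorization norm $\gamma_2(W)$.

We say that an algorithm *designs an $\varepsilon$-optimal mechanism* in a given time if the following holds with probability at least $1-\eta$. Without looking at $x$, it outputs a number $U$ with $\gamma\le U\le(1+\varepsilon)\gamma$, and a $\rho$-zCDP matrix mechanism in which every group has total variance at most $U^2/(2\rho)$. The time bound covers both the design and one run of the mechanism. Throughout, $\mathrm{nnz}$ counts nonzero entries and $\tilde O$ hides polylogarithmic factors.

### Optimal noise from regression

Assign weights to the accuracy constraints and to the privacy constraints. For fixed weights, the best noise covariance is a matrix geometric mean, which is an integral of inverses of regression matrices. A Gaussian with that covariance can therefore be sampled by solving a few regressions with random right-hand sides and adding the results. A few such samples estimate the variance of every query, and the same method estimates the privacy cost of every cell.

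**Two nested loops.** We multiply each weight by the estimated value of its constraint. This update quickly controls the *geometric* mean of each constraint across iterations. A single iterate, however, may violate a constraint by a polynomial factor, so the arithmetic mean is not controlled.

When noise covariances are averaged, the privacy cost of a cell is at most the geometric mean of its separate costs. The variance of a query is their arithmetic mean. We therefore average covariances only over an outer loop that updates the privacy weights. An inner loop satisfies all the accuracy constraints at once by averaging *weights*, using a log-convexity argument modeled on (17). Each loop has $O(\varepsilon^{-1}\log(m+n))$ rounds.

**Making the regressions easy.** We add constraints that raise the optimum only slightly and that make every regression tractable. Different added constraints lead to the results below.

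### Arbitrary workloads

**Theorem 1.** *For every workload and every grouping, an $\varepsilon$-optimal mechanism can be designed in time*
$$
\tilde O\big(\varepsilon^{-5}\,\mathrm{nnz}(W)+\varepsilon^{-8}\min(m,n)^2\big).
$$

For fixed $\varepsilon$ this is $\tilde O(mn)$, essentially the time needed to read a dense workload. No fast matrix multiplication is used. The regression matrices can be badly conditioned, but their *average* singular value is within a factor $O(\varepsilon^{-3/2})$ of their smallest. Dereziński and Sidford (18) showed that such systems can be solved in nearly linear time.

The hereditary discrepancy of $W$ lies between $\Omega(\gamma_2(W)/\log m)$ and $O(\gamma_2(W)\sqrt{\log m})$ (19). This gives a consequence outside privacy.

**Corollary 1.** *In time $\tilde O(\mathrm{nnz}(W)+\min(m,n)^2)$, one can approximate $\gamma_2(W)$ within any fixed factor $1+\varepsilon$, and the hereditary discrepancy of $W$ within a factor $O(\log^{3/2}m)$.*

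### Census workloads

A census has billions of cells, so $\min(m,n)^2$ is still too large. Its workload is sparse, however. Our second theorem upgrades any sparse way of answering a workload to a nearly optimal private mechanism.

**Theorem 2.** *Suppose we are given a factorization $W=L_0R_0$, where $L_0$ has rows $u_i^\top$ and $R_0$ has columns $r_j$. Let*
$$
s^2=\max_a\sum_{i\in G_a}\|u_i\|_1^2,\qquad c=\max_j\|r_j\|_1,\qquad \kappa=\frac{sc}{\gamma}.
$$
*An $\varepsilon$-optimal mechanism can be designed in time $\tilde O\big(\varepsilon^{-7}\kappa^2(\mathrm{nnz}(L_0)+\mathrm{nnz}(R_0))\big)$.*

Optimality here is among all matrix mechanisms. The given factorization affects only the running time.

**Corollary 2.** *For all row scalings and all groupings, an $\varepsilon$-optimal mechanism can be designed in time*

1. *$\tilde O(\varepsilon^{-7}f^2\,\mathrm{nnz}(W))$, if each cell enters at most $f$ queries;*
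2. *$\tilde O(\varepsilon^{-7}(m+n))$, for $m$ axis-parallel range queries on $n$ points in any fixed dimension.*

The redistricting workload has 11 query types at each of 6 levels (2), so $f=66$. Each further partition of the country, such as school districts, adds 11 to $f$, whether or not it nests with the others. Structural zeros just delete columns. No spine has to be chosen.

For nested geographies, the two-pass regression of (2, 3) can serve as our solver. The answers are then also consistent with one another.

**Theorem 3.** *Let $\mathcal T$ be any rooted tree, with $b$ demographic buckets at each leaf. Suppose each node carries $O(b)$ arbitrary linear queries on the $b$ bucket totals of its subtree. An $\varepsilon$-optimal mechanism can be designed in time $\tilde O(\varepsilon^{-5}b^3|\mathcal T|)$. Its output has the form $W\hat x$ for an unbiased estimate $\hat x$ of $x$.*

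### Outlook

These results are asymptotic. We have not implemented the algorithms, and the powers of $1/\varepsilon$ are large. The analysis assumes exact arithmetic and continuous Gaussian noise, whereas the Census used discrete noise. The design step is randomized, so its failure probability $\eta$ must be added to the $\delta$ of an approximate privacy guarantee. For neighbors that replace one person, doubling the noise scale preserves privacy, but we do not claim $(1+\varepsilon)$-optimality. Nonnegativity and integrality are left to postprocessing.

Two questions remain. Can the time be made $\tilde O(\mathrm{nnz}(W))$ for every workload at fixed $\varepsilon$? And can the answers in Theorem 2, which are unbiased but need not be consistent, be made consistent in nearly linear time?

---

# Supplementary Materials

## Materials and Methods

**Model of computation.** Time counts real arithmetic operations, square roots and Gaussian draws. An *operator* is a linear map given by a routine that applies it. The notation $\tilde O$ hides factors polylogarithmic in the input size, $1/\varepsilon$, $1/\eta$ and, for Theorem 2, $\kappa$. We assume that $\varepsilon\le1/100$ and that $W$ has no zero row or column. Every randomized subroutine uses fresh randomness. Its failure probability is made small enough for a union bound over all calls, which costs only logarithmic factors.

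**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For positive semidefinite matrices, $A\approx_\zeta B$ means $e^{-\zeta}B\preceq A\preceq e^{\zeta}B$.

The letters $q$ and $p$ always denote probability vectors on the groups and on the cells. Let $Q$ be the diagonal matrix with $Q_{ii}=q_a$ for $i\in G_a$, and let $P=\operatorname{diag}(p)$. Every factorization satisfies $\|Q^{1/2}LRP^{1/2}\|_*\le\|Q^{1/2}L\|_F\|RP^{1/2}\|_F$. Hence

$$
\|Q^{1/2}WP^{1/2}\|_*\le\gamma. \tag{S1}
$$

**Form of the mechanism.** Each algorithm starts from a factorization $W=L_0R_0$ through $\mathbb R^d$, with rows $u_i^\top$ in $L_0$ and columns $r_j$ in $R_0$. It finds an operator $F$ with $FF^\top\succ0$ and a number $U$ such that

$$
\sum_{i\in G_a}u_i^\top FF^\top u_i\le U\ \text{ for all }a,\qquad r_j^\top(FF^\top)^{-1}r_j\le U\ \text{ for all }j. \tag{S2}
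$$

The mechanism releases $L_0\big(R_0x+\sqrt{U/(2\rho)}\,F\xi\big)$. This is the matrix mechanism with $L=L_0F$ and $R=F^\top(FF^\top)^{-1}R_0$. By (S2), it is $\rho$-zCDP, every group has total variance at most $U^2/(2\rho)$, and $U\ge\gamma$. Running it does not require applying $R$.

## Supplementary Text

Section 1 collects standard tools. Sections 2–4 reduce the design problem to regression. Sections 5–7 prove Theorems 1–3, and §8 discusses related work.

### §1. Technical background

**Fact 1 (Chebyshev iteration).** *Let $H\succ0$, and let $Z$ be symmetric with $\alpha H^{-1}\preceq Z\preceq\alpha'H^{-1}$ for known $0<\alpha\le\alpha'$. For $\zeta\in(0,1)$, there is a symmetric operator $Z'\approx_\zeta H^{-1}$ whose application uses $O(\sqrt{\alpha'/\alpha}\,\log(2/\zeta))$ applications of $H$ and $Z$.*

Indeed, Chebyshev polynomials give a polynomial $\psi$ of that degree with $|1-z\psi(z)|\le\zeta/2$ on $[\alpha,\alpha']$. Take $Z'=\psi(ZH)Z$.

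**Fact 2 (Subtraction).** *Suppose $Y\succeq 0$, $I-Y\succeq\theta I$ and $\tilde Y\approx_\zeta Y$, where $\zeta\le\theta/4$. Then $I-\tilde Y\approx_{4\zeta/\theta}I-Y$.*

This holds because $\pm(\tilde Y-Y)\preceq2\zeta I\preceq(2\zeta/\theta)(I-Y)$.

**Fact 3 (Trace estimation; 20).** *Let $A\succeq0$ and $\delta,\eta\in(0,1/2)$. The average of $\xi^\top A\xi$ over $O(\delta^{-2}\log(1/\eta))$ independent standard Gaussian vectors is within a factor $e^{\pm\delta}$ of $\operatorname{tr}A$, with probability at least $1-\eta$.*

**Fact 4 (Sparse embeddings; 21).** *For $k\ge1$ and $\eta\in(0,1/2)$, one can sample a matrix $S$ with $O(k\log(k/\eta))$ rows and $O(\log(k/\eta))$ nonzero entries per column that has the following property. For any fixed subspace of dimension at most $k$, with probability at least $1-\eta$, every $v$ in the subspace satisfies $\frac12\|v\|\le\|Sv\|\le2\|v\|$.*

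### §2. An abstract design problem

An *instance* consists of positive definite $d\times d$ matrices: one matrix $M_a$ for each group and one matrix $N_j$ for each cell. We seek a covariance $\Sigma$ for which all the numbers $\langle M_a,\Sigma\rangle$ and $\langle N_j,\Sigma^{-1}\rangle$ are small.

Given weights $q$ and $p$, put

$$
M=\sum_aq_aM_a,\qquad N=\sum_jp_jN_j,\qquad H=N^{1/2}MN^{1/2},
$$

$$
\Sigma(q,p)=N^{1/2}H^{-1/2}N^{1/2},\qquad\Phi(q,p)=\operatorname{tr}H^{1/2},\qquad\Phi^*=\max_{q,p}\Phi(q,p).
$$

The matrix $\Sigma(q,p)$ is the geometric mean of $N$ and $M^{-1}$. The next lemma records its standard properties (22).

**Lemma 1.** *Let $\Sigma=\Sigma(q,p)$ and $\Phi=\Phi(q,p)$.*

1. *$\langle M,\Sigma\rangle=\langle N,\Sigma^{-1}\rangle=\Phi$.*
2. *If $M=B_MB_M^\top$ and $N=B_NB_N^\top$, then $\Phi=\|B_M^\top B_N\|_*$.*
3. *We have*
$$
\Sigma=\frac2\pi\int_0^\infty(M+t^2N^{-1})^{-1}dt,\qquad\Sigma^{-1}=\frac2\pi\int_0^\infty(N+t^2M^{-1})^{-1}dt .
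$$

*Proof.* Part 1 follows by cyclicity of the trace. For part 2, the matrices $H$, $MN$ and $B_M^\top NB_M$ have the same nonzero eigenvalues.

For part 3, apply the identity $h^{-1}=\frac2\pi\int_0^\infty(h^2+t^2)^{-1}dt$ to the eigenvalues $h$ of $H^{1/2}$, and multiply by $N^{1/2}$ on both sides. This gives the first formula. The matrix $\Sigma$ is the unique positive definite solution of $\Sigma M\Sigma=N$. So exchanging $M$ and $N$ replaces $\Sigma$ by $\Sigma^{-1}$, which gives the second formula. ∎

**Lemma 2.** *Let $C\succ0$.*

1. *The function $X\mapsto\langle C,X^{-1}\rangle$ is log-convex on positive definite matrices.*
2. *For fixed $p$, the function $q\mapsto\langle C,\Sigma(q,p)\rangle$ is log-convex.*

*Proof.* Write $C=BB^\top$. By the Cauchy–Schwarz inequality,
$$
\frac1{\langle C,X^{-1}\rangle}=\min\{\operatorname{tr}(Y^\top XY):\langle Y,B\rangle=1\},
$$
and the minimum is attained at a multiple of $X^{-1}B$. The right side is a minimum of linear functions of $X$, so it is concave. It is also positive, so its logarithm is concave. This proves part 1.

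Since $M$ is linear in $q$, part 1 shows that $\langle C,(M+t^2N^{-1})^{-1}\rangle$ is log-convex in $q$ for every $t$. By Hölder's inequality, an integral of log-convex functions is log-convex. Part 2 now follows from Lemma 1(3). ∎

### §3. Solving the abstract problem by regression

**Definition 1.** An instance *has cost $\tau$* if the following hold for all $q$ and $p$.

- **(a)** Given $y\in\mathbb R^d$, all the numbers $y^\top M_ay$ and $y^\top N_jy$ can be computed in time $\tilde O(\tau)$.
- **(b)** There are factors $M=B_MB_M^\top$ and $N=B_NB_N^\top$ such that they and their transposes can be applied in time $\tilde O(\tau)$.
- **(c)** The eigenvalues of $H^{1/2}$ lie in a known interval $[\sigma_-,\sigma_+]$, where $\sigma_->0$ and $\sigma_+/\sigma_-$ is polynomial in the parameters hidden by $\tilde O$.
- **(d)** For $t\ge0$ and $\zeta\in(0,1)$, we can build symmetric operators that are $\approx_\zeta(M+t^2N^{-1})^{-1}$ and $\approx_\zeta(N+t^2M^{-1})^{-1}$. Building or applying them takes time $\tilde O(\tau)$, up to factors polylogarithmic in $1/\zeta$ and $1+t/\sigma_-$.

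**Lemma 3 (Sampling).** *Consider an instance of cost $\tau$, weights $q$ and $p$, and $\delta\in(0,1/4)$. We can build operators $F$ and $F'$ with*
$$
FF^\top\approx_{8\delta}\Sigma(q,p),\qquad F'F'^\top\approx_{8\delta}\Sigma(q,p)^{-1}.
$$
*Building or applying them takes time $\tilde O(\tau/\delta)$.*

*Proof.* By symmetry it suffices to construct $F$.

*Quadrature.* Let $t_l=\delta\sigma_-e^{l\delta}$, and let $l^*$ be the first index with $t_{l^*}\ge\sigma_+/\delta$. Then $l^*=\tilde O(1/\delta)$. Put $\omega_l=\frac2\pi(t_{l+1}-t_l)$, and fix $h\in[\sigma_-,\sigma_+]$.

The intervals $[0,t_0]$ and $[t_{l^*},\infty)$ each contribute at most $\delta/h$ to $\frac2\pi\int_0^\infty(h^2+t^2)^{-1}dt$. On each interval $[t_l,t_{l+1}]$, the integrand decreases by a factor of at most $e^{2\delta}$. Therefore
$$
\frac{1-2\delta}h\le\sum_{l<l^*}\frac{\omega_l}{h^2+t_l^2}\le\frac{e^{2\delta}}h .
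$$
Writing $X_l=M+t_l^2N^{-1}$, we conclude that $\sum_{l<l^*}\omega_lX_l^{-1}\approx_{4\delta}\Sigma(q,p)$.

*Factoring each term.* If $Z$ is symmetric and $Z\approx_\delta X^{-1}$, then $ZXZ\approx_{2\delta}X^{-1}$. To see this, square the matrix $X^{1/2}ZX^{1/2}$.

By (d), we can build $Z_l\approx_\delta X_l^{-1}$ and, taking $t=0$, also $Z_N\approx_\delta N^{-1}$. The operator $B_l=[\,B_M,\ t_lZ_NB_N\,]$ satisfies $B_lB_l^\top\approx_{2\delta}X_l$. Hence
$$
(Z_lB_l)(Z_lB_l)^\top\approx_{2\delta}Z_lX_lZ_l\approx_{2\delta}X_l^{-1}.
$$
Let $F$ be the horizontal concatenation of the operators $\sqrt{\omega_l}\,Z_lB_l$ for $l<l^*$. ∎

For standard Gaussian $\xi$, the vector $y=F\xi$ satisfies $y^\top M_ay=\xi^\top(F^\top M_aF)\xi$, and $\operatorname{tr}(F^\top M_aF)=\langle M_a,FF^\top\rangle$. The same holds for $F'$ and $N_j$. Now apply Lemma 3 with accuracy $\delta/16$, Fact 3 with accuracy $\delta/2$, and condition (a). In time $\tilde O(\tau\delta^{-3})$, this estimates all the numbers $\langle M_a,\Sigma(q,p)\rangle$ and $\langle N_j,\Sigma(q,p)^{-1}\rangle$ within a factor $e^{\pm\delta}$. All estimates in the following algorithm are of this kind.

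**Algorithm 1.** Let $\delta=\varepsilon/4$ and $T=\lceil\delta^{-1}\ln(m+n)\rceil$. Let $p^1$ be uniform. For $k=1,\dots,T$:

1. Let $q^1$ be uniform. For $l=1,\dots,T$, compute estimates $v_a^l$ of $\langle M_a,\Sigma(q^l,p^k)\rangle$, and set
$$q_a^{l+1}=\frac{q_a^lv_a^l}{\sum_{a'}q_{a'}^lv_{a'}^l}.$$
2. Let $\Sigma_k=\Sigma\big(\frac1T\sum_{l=1}^Tq^l,\ p^k\big)$. Build $F_k$ with $F_kF_k^\top\approx_\delta\Sigma_k$.
3. Compute estimates $z_j^k$ of $\langle N_j,\Sigma_k^{-1}\rangle$, and set
$$p_j^{k+1}=\frac{p_j^kz_j^k}{\sum_{j'}p_{j'}^kz_{j'}^k}.$$

Let $\nu$ be the largest denominator that occurred in step 1 or step 3. Output $F=T^{-1/2}[F_1,\dots,F_T]$ and $U=e^{3\delta}\nu$.

**Proposition 1.** *On an instance of cost $\tau$, Algorithm 1 runs in time $\tilde O(\varepsilon^{-5}\tau)$, and $F$ can be applied in time $\tilde O(\varepsilon^{-2}\tau)$. For all $a$ and $j$,*
$$
\langle M_a,FF^\top\rangle\le U,\qquad\langle N_j,(FF^\top)^{-1}\rangle\le U,\qquad U\le e^{\varepsilon}\Phi^*.
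$$

*Proof.* There are $O(T^2)$ rounds of estimation, each taking time $\tilde O(\tau\delta^{-3})$. The operator $F$ consists of $T$ samplers from Lemma 3. This gives both time bounds.

By Lemma 1(1), every denominator is within a factor $e^{\pm\delta}$ of a value of $\Phi$. Thus $\nu\le e^\delta\Phi^*$, and $U\le e^{4\delta}\Phi^*=e^\varepsilon\Phi^*$.

Fix $k$. The updates in step 1 telescope:
$$
\prod_{l=1}^Tv_a^l\le\nu^T\,\frac{q_a^{T+1}}{q_a^1}\le m\,\nu^T .
$$
By Lemma 2(2) and the choice of $T$,
$$
\langle M_a,\Sigma_k\rangle\le\prod_{l=1}^T\langle M_a,\Sigma(q^l,p^k)\rangle^{1/T}\le e^\delta m^{1/T}\nu\le e^{2\delta}\nu .
$$
This holds for every $k$, so it also holds for $\bar\Sigma=\frac1T\sum_k\Sigma_k$.

The updates in step 3 telescope in the same way, giving $\prod_kz_j^k\le n\,\nu^T$. By Lemma 2(1),
$$
\langle N_j,\bar\Sigma^{-1}\rangle\le\prod_{k=1}^T\langle N_j,\Sigma_k^{-1}\rangle^{1/T}\le e^{2\delta}\nu .
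$$
Finally, $FF^\top\approx_\delta\bar\Sigma$, which costs one more factor of $e^\delta$ in each bound. ∎

### §4. From instances to mechanisms

The right amount of regularization depends on $\gamma$, which is unknown. We work with an upper bound $g\ge\gamma$.

**Definition 2.** An instance is *$g$-faithful* to the factorization $W=L_0R_0$ if
$$
M_a\succeq\sum_{i\in G_a}u_iu_i^\top,\qquad N_j\succeq r_jr_j^\top,\qquad\Phi^*\le\gamma+4\varepsilon g .
$$

Such an instance has $\Phi^*\le2g$. We may therefore always take $\sigma_+=2g$ in condition (c).

**Proposition 2.** *Suppose we know some $g_0\ge\gamma$. Suppose also that for each $g\in[\gamma,g_0]$ we can set up a $g$-faithful instance of cost $\tau$, and that the set-up and products with $L_0$ and $R_0$ take time $\tilde O(\tau)$. Then a $10\varepsilon$-optimal mechanism can be designed in time $\tilde O(\varepsilon^{-5}\tau\log(2g_0/\gamma))$.*

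*Proof.* Start with $g=g_0$ and run Algorithm 1. By Proposition 1 and faithfulness, its output satisfies (S2), so
$$
\gamma\le U\le e^\varepsilon(\gamma+4\varepsilon g).
$$
If $U<g/2$, replace $g$ by $U$ and repeat. This preserves $g\ge\gamma$, so it happens at most $\log_2(g_0/\gamma)$ times.

When the loop stops, $g\le2U$. Hence $U\le e^\varepsilon\gamma/(1-8\varepsilon e^\varepsilon)\le(1+10\varepsilon)\gamma$. ∎

It remains to construct faithful instances of low cost. Each theorem then follows after dividing $\varepsilon$ by 10.

### §5. Arbitrary workloads

#### §5.1. Instances with a diagonal side

The *cell instance* takes $L_0=W$, $R_0=I$ and $d=n$, with
$$
M_a=\sum_{i\in G_a}u_iu_i^\top+\frac{\varepsilon^2g^2}dI,\qquad N_j=e_je_j^\top+\frac\varepsilon dI .
$$

The *query instance* takes $L_0=I$, $R_0=W$ and $d=m$. Let $\Gamma$ be the diagonal matrix with $\Gamma_{ii}=|G_a|$ for $i\in G_a$, and put
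$$
M_a=\sum_{i\in G_a}e_ie_i^\top+\frac\varepsilon d\Gamma,\qquad N_j=r_jr_j^\top+\frac{\varepsilon^2g^2}d\Gamma^{-1}.
$$

**Lemma 4.** *For $g\ge\gamma$, both instances are $g$-faithful and satisfy (c) with $\sigma_-=\varepsilon^{3/2}g/d$.*

*Proof.* In the cell instance, $N=(1+\varepsilon)P'$, where $P'$ is the diagonal matrix of a probability vector. By Lemma 1(2), $\Phi=\|A\|_*$ for
$$
A=\begin{bmatrix}Q^{1/2}W\\(\varepsilon g/\sqrt d)\,I\end{bmatrix}N^{1/2}. \tag{S3}
$$
We bound the two blocks separately, using (S1) and $\operatorname{tr}P'^{1/2}\le\sqrt d$. This gives
$$
\Phi\le\sqrt{1+\varepsilon}\,(\gamma+\varepsilon g)\le\gamma+4\varepsilon g .
$$
Also, $H=A^\top A\succeq(\varepsilon^2g^2/d)N\succeq(\varepsilon^3g^2/d^2)I$.

In the query instance, $M=(1+\varepsilon)Q'$, where $Q'$ comes from the probability vector $q'_a=(q_a+\varepsilon|G_a|/d)/(1+\varepsilon)$. Now $\Phi=\|A\|_*$ for
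$$
A=\begin{bmatrix}P^{1/2}W^\top\\(\varepsilon g/\sqrt d)\,\Gamma^{-1/2}\end{bmatrix}M^{1/2}. \tag{S4}
$$
Since $\operatorname{tr}(\Gamma^{-1}Q')=1$, we have $\operatorname{tr}\big((\Gamma^{-1}Q')^{1/2}\big)\le\sqrt d$. The same bound on $\Phi$ follows.

Finally, $A^\top A=M^{1/2}NM^{1/2}$ has the same eigenvalues as $H$, and
$$
A^\top A\succeq\frac{\varepsilon^2g^2}{d}\,\Gamma^{-1}M\succeq\frac{\varepsilon^3g^2}{d^2}I .\qquad∎
$$

For both instances, conditions (a) and (b) need only products with $W$ and $W^\top$, plus $O(m+n)$ further operations.

Condition (d) reduces to approximating $(A^\top A+t^2I)^{-1}$. In the cell instance $N$ is diagonal, and
$$
\begin{aligned}
(M+t^2N^{-1})^{-1}&=N^{1/2}(A^\top A+t^2I)^{-1}N^{1/2},\\
(N+t^2M^{-1})^{-1}&=N^{-1/2}\big(I-t^2(A^\top A+t^2I)^{-1}\big)N^{-1/2}.
\end{aligned} \tag{S5}
$$
Fact 2 handles the subtraction, with $\theta=\sigma_-^2/(\sigma_-^2+t^2)$. In the query instance $M$ is diagonal, and the same identities hold with $M$ and $N$ exchanged.

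#### §5.2. Ridge regression under a nuclear norm bound

The next lemma is a form of the solver of Dereziński and Sidford (18). The idea of recursively sketching the two sides of the matrix in turn is theirs. We give a complete proof of the version that we need.

**Lemma 5.** *Suppose we are given $A\in\mathbb R^{r\times d}$, $\lambda>0$ and $\Delta\ge2$ with $\|A\|_*\le\Delta\sqrt\lambda$. With probability at least $1-\eta$, we can build a symmetric operator $Z\approx_1(A^\top A+\lambda I)^{-1}$. Building or applying it takes time $\tilde O(\mathrm{nnz}(A)+r+d+\Delta^2)$.*

*Proof.* Let $\Lambda=\ln(3(r+d)\Delta/\eta)$. Let $K\ge4$ be a number of order $\Lambda$, to be fixed below. Put
$$
\lambda_\ell=K^{2\ell}\lambda,\qquad\Delta_\ell=(2/K)^\ell\Delta,
$$
and let $h$ be the first index with $\Delta_h\le1$.

*A chain of matrices.* We construct $A_0=A,\ A_1,\dots,A_h$ with $\|A_\ell\|_*\le\Delta_\ell\sqrt{\lambda_\ell}$. Given $A_\ell$ with $\ell<h$, draw $S$ from Fact 4 with $k=\lceil\Delta_\ell\rceil$, and set $A_{\ell+1}=(SA_\ell)^\top$.

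For the analysis, sort the singular values of $A_\ell$ in decreasing order and split them into consecutive blocks of $k$. This gives a decomposition $A_\ell=A^{(0)}+A^{(1)}+\cdots$. Since $\|A^{(i)}\|\le\|A^{(i-1)}\|_*/k$, we have
$$
\sum_{i\ge1}\|A^{(i)}\|\le\frac{\|A_\ell\|_*}k\le\sqrt{\lambda_\ell}. \tag{S6}
$$
There are at most $d$ blocks at each level. By a union bound, we may assume that $S$ embeds the column space of every block. The matrix $S$ then has $O(\Lambda\Delta_\ell)$ rows and $O(\Lambda)$ nonzero entries per column.

Every left singular vector of $A_\ell$ is stretched by a factor of at most 2. So $\|A_{\ell+1}\|_*\le2\|A_\ell\|_*\le\Delta_{\ell+1}\sqrt{\lambda_{\ell+1}}$, as required.

For any vector $y$, let $\alpha=\|A^{(0)}y\|$ and $\alpha'=\sqrt{\lambda_\ell}\,\|y\|$. By (S6),
$$
\alpha\le\|A_\ell y\|\le\alpha+\alpha',\qquad\tfrac12\alpha-2\alpha'\le\|SA_\ell y\|\le2\alpha+2\alpha' .
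$$
Thus $\|A_\ell y\|^2+\alpha'^2$ and $\|SA_\ell y\|^2+\alpha'^2$ are both within absolute constant factors of $\alpha^2+\alpha'^2$. Raising $\lambda_\ell$ to $\lambda_{\ell+1}$ then gives, for an absolute constant $c_0$,
$$
c_0^{-1}(A_\ell^\top A_\ell+\lambda_\ell I)\preceq A_{\ell+1}A_{\ell+1}^\top+\lambda_{\ell+1}I\preceq c_0K^2(A_\ell^\top A_\ell+\lambda_\ell I). \tag{S7}
$$

*A chain of operators.* Let $\zeta=1/(4+4\Delta^2)$. We define symmetric operators $Z_\ell\approx_\zeta(A_\ell^\top A_\ell+\lambda_\ell I)^{-1}$, going from $\ell=h$ down to $\ell=0$.

At level $h$ we have $\|A_h\|^2\le\lambda_h$. So Fact 1, with preconditioner $I/\lambda_h$, gives $Z_h$ using $O(\Lambda)$ products with $A_h$ and its transpose.

For $\ell<h$, write $B=A_{\ell+1}$ and $\mu=\lambda_{\ell+1}$. The Woodbury identity gives
$$
I-B(B^\top B+\mu I)^{-1}B^\top=\mu(BB^\top+\mu I)^{-1}\succeq\frac I{1+\Delta^2}.
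$$
By Fact 2, therefore,
$$
\mu^{-1}(I-BZ_{\ell+1}B^\top)\approx_1(BB^\top+\mu I)^{-1}.
$$
By (S7), this operator preconditions $A_\ell^\top A_\ell+\lambda_\ell I$ with ratio $O(K^2)$, so Fact 1 yields $Z_\ell$. One application of $Z_\ell$ uses at most $c_1K\Lambda$ applications of $Z_{\ell+1}$, where $c_1\ge1$ is an absolute constant. It also uses $O(K\Lambda)$ products with $A_\ell$, $A_{\ell+1}$ and their transposes.

*Running time.* One application of $Z=Z_0$ makes $O((c_1K\Lambda)^{\ell+1})$ products with $A_\ell$ or its transpose. For $\ell\le1$, each product takes time $\tilde O(\mathrm{nnz}(A)+r+d+\Delta)$.

For $\ell\ge2$, the matrix $A_\ell$ has $O(\Lambda\Delta_{\ell-2})$ rows and $O(\Lambda\Delta_{\ell-1})$ columns. It therefore has $O(\Lambda^2\Delta^2(2/K)^{2\ell-4})$ entries. Together, these levels cost
$$
\tilde O(\Delta^2)\sum_{\ell\ge2}\Big(\frac{4c_1\Lambda}K\Big)^\ell ,
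$$
which is $\tilde O(\Delta^2)$ for $K=8c_1\Lambda$. Forming $A_{\ell+1}$ costs $O(\Lambda)$ times as much as one product with $A_\ell$, so the same bound covers building the chain. ∎

#### §5.3. Proof of Theorem 1

Use the cell instance if $n\le m$, and the query instance otherwise. In both cases $d=\min(m,n)$. Let $A$ be the matrix in (S3) or (S4). It has $O(\mathrm{nnz}(W))$ nonzero entries. By Lemma 4, $\|A\|_*\le2g$ and $A^\top A\succeq\sigma_-^2I$.

Given $t\ge0$, put $\lambda=\sigma_-^2+t^2$. Then $A^\top A+\lambda I$ is within a factor 2 of $A^\top A+t^2I$. Lemma 5 applies with
$$
\Delta=\frac{2g}{\sigma_-}=2d\,\varepsilon^{-3/2}.
$$
Fact 1 turns the resulting operator into an approximation of $(A^\top A+t^2I)^{-1}$ to any desired accuracy. By (S5), the instance has cost $\tau=\mathrm{nnz}(W)+\varepsilon^{-3}d^2$.

Apply Proposition 2 with $g_0=\|W\|_F$. The factorization $W=W\cdot I$ shows that $g_0\ge\gamma$. Since $\gamma\ge\max_{i,j}|W_{ij}|$, we also have $g_0/\gamma\le\sqrt{mn}$. ∎

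Corollary 1 is the case of singleton groups, combined with the bounds quoted from (19).

### §6. Sparse workloads

**Proof of Theorem 2.** Delete unused intermediate coordinates, so that $m$, $n$ and $d$ are all at most $z=\mathrm{nnz}(L_0)+\mathrm{nnz}(R_0)$. Take $g_0=sc$, which is at least $\gamma$ because $\|\cdot\|_2\le\|\cdot\|_1$. For $g\in[\gamma,g_0]$, put
$$
\beta=\Big(\frac{\varepsilon g}{sc}\Big)^2,\qquad\text{so that}\qquad\frac{\varepsilon^2}{\kappa^2}\le\beta\le\varepsilon^2 .
$$

For a vector $v$, let $D(v)=\|v\|_1\operatorname{diag}(|v_1|,\dots,|v_d|)$. The Cauchy–Schwarz inequality gives $vv^\top\preceq D(v)$. Also, $\operatorname{tr}D(v)=\|v\|_1^2$. Define the diagonal matrices
$$
E_a=\sum_{i\in G_a}D(u_i)+\frac{s^2}dI,\qquad E'_j=D(r_j)+\frac{c^2}dI,
$$
and the instance
$$
M_a=\sum_{i\in G_a}u_iu_i^\top+\beta E_a,\qquad N_j=r_jr_j^\top+\beta E_j' .
$$

Let $E=\sum_aq_aE_a$ and $E'=\sum_jp_jE_j'$. These matrices are diagonal and can be computed in time $O(z)$. They satisfy $\operatorname{tr}E\le2s^2$ and $\operatorname{tr}E'\le2c^2$, as well as
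$$
\beta E\preceq M\preceq2E,\qquad\beta E'\preceq N\preceq2E' . \tag{S8}
$$

*Faithfulness.* By Lemma 1(2), $\Phi$ is the nuclear norm of
$$
\begin{bmatrix}Q^{1/2}L_0\\\sqrt\beta\,E^{1/2}\end{bmatrix}\begin{bmatrix}R_0P^{1/2}&\sqrt\beta\,E'^{1/2}\end{bmatrix}.
$$
By (S1), the upper left block of this product has nuclear norm at most $\gamma$. We bound each of the other three blocks by the product of the Frobenius norms of its two factors. Since $\|Q^{1/2}L_0\|_F\le s$ and $\|R_0P^{1/2}\|_F\le c$, this gives
$$
\Phi\le\gamma+\big(2\sqrt{2\beta}+2\beta\big)sc\le\gamma+4\varepsilon g .
$$

*Cost.* Conditions (a) and (b) take time $O(z)$, because the multiples of $I$ are shared by all groups and by all cells. Condition (c) holds with $\sigma_-=\beta sc/d$, since $M\succeq(\beta s^2/d)I$ and $N\succeq(\beta c^2/d)I$.

For (d), combine (S8) with Fact 1. This gives $Z_N\approx_{\zeta/2}N^{-1}$ at a cost of $\tilde O(z\beta^{-1/2})$ per application. The operator $X=M+t^2Z_N$ satisfies $X\approx_{\zeta/2}M+t^2N^{-1}$.

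Let $D_t$ be the diagonal matrix $\beta E+\frac12t^2E'^{-1}$. By (S8),
$$
D_t\preceq M+t^2N^{-1}\preceq\frac2\beta D_t .
$$
So Fact 1, with preconditioner $D_t^{-1}$, approximates $X^{-1}$ to accuracy $\zeta/2$ using $\tilde O(\beta^{-1/2})$ applications of $X$. The total cost is $\tilde O(z/\beta)$. The inverse of $N+t^2M^{-1}$ is handled symmetrically.

The instance therefore has cost $\tau=z\kappa^2/\varepsilon^2$. Since $g_0/\gamma=\kappa$, Proposition 2 completes the proof. ∎

**Proof of Corollary 2.** Let $w_i=\max_j|W_{ij}|$. Every factorization satisfies $\|L^\top e_i\|\max_j\|Re_j\|\ge w_i$. Hence
$$
\gamma^2\ge\max_a\sum_{i\in G_a}w_i^2. \tag{S9}
$$

For part 1, take $L_0=\operatorname{diag}(w)$ and $R_0=L_0^{-1}W$. Then $s\le\gamma$ by (S9), and $c\le f$. So $\kappa\le f$.

For part 2, let the dimension be $k$, and replace coordinates by their ranks. Each point lies in $O(\log n)^k$ products of dyadic intervals. Each query is a disjoint union of $O(\log n)^k$ such products.

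Let $R_0$ count the points in each nonempty dyadic product. Let row $i$ of $L_0$ add up the pieces of query $i$, with that query's scaling. Both factors can be constructed in time $\tilde O(m+n)$. We have $c=O(\log n)^k$, and (S9) gives $s\le O(\log n)^k\gamma$. So $\kappa$ is polylogarithmic. ∎

### §7. Block hierarchical workloads

**Proof of Theorem 3.** Use the cell instance of §5.1 with $g_0=\|W\|_F$. Its mechanism releases $W\hat x$, where $\hat x=x+\sqrt{U/(2\rho)}\,F\xi$. The number $g_0$, and products with $W$ and $W^\top$, can be computed by passes over the tree in time $O(b^2|\mathcal T|)$.

By (S5), it suffices to solve the system $(M+t^2N^{-1})y=h$. Its matrix is $W^\top QW$ plus a positive diagonal matrix. We solve it exactly by the two-pass regression of (2, 3), written in a form that does not require the queries at a node to have full rank.

For a node $v$, let $y_v\in\mathbb R^b$ be the sum of $y$ over the leaves below $v$. The solution minimizes
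$$
\sum_{v\in\mathcal T}y_v^\top C_vy_v-2\sum_{v\text{ leaf}}h_v^\top y_v .
$$
Here $C_v\succeq0$ collects the weighted queries at $v$. At a leaf, $C_v$ also includes the diagonal term, so it is positive definite.

Given $y_v$, the least possible cost of the subtree at $v$ is $y_v^\top K_vy_v-2h_v^\top y_v$ plus a constant. At a leaf, $K_v=C_v$. At an internal node, summing over its children $u$,
$$
J_v=\Big(\sum_uK_u^{-1}\Big)^{-1},\qquad K_v=C_v+J_v,\qquad h_v=J_v\sum_uK_u^{-1}h_u .
$$
After this upward pass, set $y_v=K_v^{-1}h_v$ at the root. Then, for each child $u$ of a node $v$ that has been solved, set
$$
y_u=K_u^{-1}\big(h_u+J_vy_v-h_v\big).
$$
These formulas are the first-order conditions for minimizing the children's costs subject to $\sum_uy_u=y_v$.

The two passes take time $O(b^3|\mathcal T|)$. The instance therefore has cost $\tau=b^3|\mathcal T|$, and Proposition 2 completes the proof. ∎

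### §8. Additional related work

That maximizing the left side of (S1) gives $\gamma_2(W)$ is a known duality (24). Our proofs use only the easy inequality.

For total squared error, Denisov et al. (11) use a fixed-point iteration that corresponds to step 3 of Algorithm 1. They compute a matrix square root in each round and prove local convergence. The telescoping and log-convexity argument for our inner loop follows the John ellipsoid algorithm of Cohen, Cousins, Lee and Yang (17). We add log-convexity for the matrix geometric mean, and the outer average that handles both families of constraints together. We also add the two regularizations that make the regressions fast.

Estimating spectral sums through ridge regressions appears in (23). Dereziński and Sidford (18) obtain a nearly linear time approximation of the nuclear norm of a dense matrix. In our setting, that evaluates the lower bound (S1) at one choice of weights. Theorem 1 optimizes over all weights and produces a mechanism that attains the bound up to a factor $1+\varepsilon$.

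Exactly optimal, scalable mechanisms are known for marginals and related product workloads (13, 14). These use the algebraic structure of the workload and can handle domains too large to list, which our algorithms cannot. The method of (15) splits a workload into low-dimensional pieces and calls a general solver on each. The recent mechanism of (25) releases consistent counts on a tree with a common variance. Our theorems allow arbitrary targets, and Theorems 1 and 2 require no symmetry, product structure or nesting.
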